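# Quadratic Sample Complexity of Asymmetric Projected Gradient Descent for Euclidean Distance Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Sun proved that Asymmetric Projected Gradient Descent (APGD) completes a Euclidean distance matrix from $O(\mu^2r^3\kappa^2n\log n)$ random entries, where $\mu$ is the coherence and $\kappa$ the condition number. We show that neither square can be lowered, in any fixed dimension $r\ge2$. We construct a point set with bounded $\kappa$ on which APGD fails with $\Theta(\mu^2n)$ samples, and one with bounded $\mu$ on which it fails with $\Theta(\kappa^2n)$ samples. The algorithm starts from its own spectral initialization, and the failure lasts for all iterations, even when half of all distances are observed. The cause is nonlinear: one point drags its neighbours towards itself, and the asymmetric update responds by pushing it further out. We also prove a matching upper bound. If $\mu^2\kappa\ge\log^2n$, then $O(\mu^2\kappa^2n)$ samples suffice, with no projection and with a step size independent of $\mu$.

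## I. Introduction

A set of $n$ points in $\mathbb R^r$ is usually determined, up to a rigid motion, by a small fraction of its pairwise distances. Recovering it from them is the Euclidean Distance Matrix Completion (EDMC) problem. Li and Sun [1] introduced APGD, a non-convex method with a global recovery guarantee that needs no sample splitting. This paper asks how far the dependence of that guarantee on the geometry of the points can be improved.

### A. Preliminaries and Motivations

Let $P^\star\in\mathbb R^{n\times r}$ have rank $r$ and be *centered*, meaning that its rows $p_i^\star$ sum to zero. The Gram matrix $G^\star=P^\star P^{\star T}$ has nonzero eigenvalues $\sigma_1^\star\ge\dots\ge\sigma_r^\star$, and $\kappa=\sigma_1^\star/\sigma_r^\star$. The largest diagonal entry of the orthogonal projector onto its range is $\mu r/n$. The matrix of squared distances is $D^\star=g(G^\star)$, where $g(G)_{ij}=G_{ii}+G_{jj}-2G_{ij}$.

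Each pair is observed independently with probability $p$. We write $\delta_{ij}$ for the indicator and $\mathcal P_\Omega$ for the corresponding mask. With $J=I-\mathbf 1\mathbf 1^T/n$ and $\mathcal R_\Omega(G)=-\frac12J\,\mathcal P_\Omega(g(G))J$, APGD reads

$$
\begin{aligned}
\hat P\hat P^T&=\mathcal T_r\big[-\tfrac1{2p}J(\mathcal P_\Omega D^\star)J\big],\qquad P_0=J\mathcal P_I(\hat P),\\
P_{k+1}&=J\mathcal P_I\big(P_k-\tfrac{2\eta}p\mathcal R_\Omega(P_kP_k^T-G^\star)P_k\big).
\end{aligned}\tag{1}
$$

The first line is one-step multidimensional scaling (OS-MDS), and $\mathcal T_r$ keeps the $r$ largest eigenvalues. The trimming map $\mathcal P_I$ projects each row onto the ball of radius $c_{IP}\sqrt{\mu r\sigma_1^\star/n}$. The theory in [1] takes $c_{IP}=1$, and its experiments also use larger values. All point sets in [1, Sec. II] are taken to be centered. Trimming does not preserve this, so we write the re-centering $J$ explicitly.

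By [1, Thm. II.1], APGD converges linearly if $np\gtrsim\mu^2r^3\kappa^2\log n$ and $\eta\sigma_1^\star\lesssim1/(\mu r\kappa)$. By [1, Lemma II.2], $np\gtrsim\mu^2r^2\kappa^2\log n$ gives contraction throughout

$$\mathcal B=\Big\{P:\ \|\Delta\|_{2,\infty}^2\le c_I\mu r\sigma_1^\star/n,\ \ \|\Delta\|_F^2\le\tfrac7{80}\sigma_r^\star\Big\},\qquad c_I>4,$$

where $\Delta$ is the error after optimal orthogonal alignment. In non-convex recovery, such powers of $\mu$ and $\kappa$ are often suspected to be artifacts of the proof.

**Q1:** *Does APGD itself need a number of samples quadratic in $\mu$ and in $\kappa$?*

### B. Related Work

The dual-basis operator $\mathcal R_\Omega$ goes back to the convex analysis of Tasissa and Lai [2]. Smith, Cai and Tasissa used it in a Riemannian method [3] and later proposed a de-biased self-adjoint replacement [4]. Reweighted least squares is analyzed locally in [5]. These works give sufficient conditions only.

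The closest lower bound we know is due to Cai, Lu and You [6, Thm. 3.4]. For ordinary matrix completion, they show that the spectral estimator needs $np\gtrsim\mu r\kappa^2$ to reach a prescribed neighbourhood of the truth. That result concerns the initial error and leaves open whether the iteration repairs it. They also show that a multiscale initialization avoids the polynomial cost in $\kappa$. Spurious minima of the s-stress, and their removal by extra dimensions, are studied in [7], [8]. They occur even with complete data, whereas the obstruction found here is created by sampling.

Our proofs borrow several ideas:

- the leave-one-out method [9], [10];
- the reduction of sampling error to a random graph bound, as in [1];
- the fact that a heavy vertex of a sparse random matrix creates a localized eigenvector [11];
- a gauge-fixing device in the spirit of DeTurck [12].

### C. Major Contributions and Organization

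We answer Q1 affirmatively by following the trajectory of (1) for infinite time on two explicit families of point sets. We also improve the upper bound so that it matches both examples up to constants.

**Table I.** Results for APGD in fixed dimension.

| Result | Start | Regime | $np$ | Outcome |
|---|---|---|---|---|
| [1, Thm. II.1] | OS-MDS | any | $\gtrsim\mu^2\kappa^2\log n$ | rate $1-c/(\mu\kappa^2)$ |
| Thm. II.2 | OS-MDS | $\mu^2\kappa\ge\log^2n$, $c_{IP}\ge2$ | $\gtrsim\mu^2\kappa^2$ | rate $1-c/\kappa$ |
| Thm. II.1(i) | OS-MDS | $\kappa=O(1)$ | $\asymp\mu^2$ | can fail |
| Thm. II.1(ii) | OS-MDS | $\mu=O(1)$ | $\asymp\kappa^2$ | can fail |
| Thm. II.3 | a point of $\mathcal B$ | $\mu,\kappa$ both large | $\asymp\mu^2\kappa^2$ | can fail |

*Organization.* Section II states the theorems and derives them from three lemmas, which are proved in Appendices A–C. Section III discusses what remains open. Appendices D and E collect the tools.

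*Notation.* The Euclidean norm is $|\cdot|$. The spectral, largest-row and largest-entry norms are $\|\cdot\|$, $\|\cdot\|_{2,\infty}$ and $\|\cdot\|_\infty$. The Hadamard product is $\circ$, and $\operatorname{dist}(P,Q)=\min_{O\in O(r)}\|PO-Q\|_F$. We call any $O\in O(r)$ a rotation. The constants $C$, $c$ and those in $O_r(\cdot)$ depend only on $r$. The symbols $O$, $o$ and $O_P$ (bounded in probability) refer to $n\to\infty$. They may depend on the fixed parameters of a construction, but never on the iteration index.

## II. Mathematical Setup and Main Result

Rescale and rotate so that $\Sigma=P^{\star T}P^\star/n$ is diagonal with smallest entry $1$ and largest entry $\kappa$. Put $d=np$ and $h=2\eta n$. Let $W$ and $E$ have zero diagonal and off-diagonal entries $W_{ij}=\delta_{ij}/d$ and $E_{ij}=W_{ij}-1/n$. For centered $P$ define

$$
\begin{aligned}
H(P)&=(PP^T-G^\star)/n,&\mathcal D(P)&=g(PP^T)-D^\star,\\
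\Phi(P)&=H(P)P,&\Psi(P)&=-\tfrac12J(E\circ\mathcal D(P))P.
\end{aligned}
$$

The untrimmed step is $P\mapsto P-h(\Phi(P)+\Psi(P))$. OS-MDS returns $\hat P\hat P^T/n=\mathcal T_r[B]$, where

$$B=G^\star/n+N,\qquad N=-\tfrac12J(E\circ D^\star)J.$$

We use the weighted norms $\|Z\|_\pm=\|Z\Sigma^{\pm1/2}\|_F$ and $|z|_\pm=|\Sigma^{\pm1/2}z|$, and write $\tilde z=\Sigma^{-1/2}z$. Set

$$\nu^2=\mu r+\log n,\qquad\rho^2=\mu r\kappa+\sqrt\kappa\log n,\qquad\epsilon=\rho^2/\sqrt d .$$

Then $|\tilde p_i^\star|\le\nu$, $|p_i^\star|\le\rho$ and $\sqrt\kappa\,\nu^2\le\rho^2$. Call a centered $P$ with rows $p_j$ *regular* if

- **(R1)** $\|H(P)\|_F+\|P-P^\star\|_F/\sqrt n\le C\epsilon$;
- **(R2)** $\|P-P^\star\|_{2,\infty}\le\nu/2$;
- **(R3)** $\big\|\sum_jE_{ij}\,\tilde p_j\,(\nu,\ \tilde p_j^T,\ \tilde p_j^{\star T})\big\|\le C\nu^2/\sqrt d$ for every $i$.

### A. Main Result

**Theorem II.1 (both squares are necessary).** *Fix $r\ge2$ and $c_{IP}\in[1,\infty)$. There are $K,c_0>0$ such that the following holds for all large $n$ and all $p$ with $\log^5n\le np\le n/2$. There are two configurations of $n+1$ points in $\mathbb R^r$, satisfying respectively*

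$$\text{(i)}\ \ \kappa\le K,\ \ \mu\le K\sqrt{np},\qquad\qquad\text{(ii)}\ \ \mu\le K,\ \ \kappa\le\sqrt{np}.$$

*For either configuration and each step size with $n^{-10}\le\eta\sigma_1^\star\le c_0$, with probability at least $0.99$ the iterates (1) satisfy*

$$\|g(P_kP_k^T)-D^\star\|_\infty\ge\|D^\star\|_\infty\quad\text{for all }k\ge0.\tag{2}$$

Consequently, no condition of the form $np\ge C\mu^a\kappa^b\log^mn$ with $a<2$ or $b<2$ can guarantee that APGD converges.

**Theorem II.2 (matching upper bound).** *Let $c_{IP}\in[2,\infty]$, $\mu^2\kappa\ge\log^2n$, $np\ge C\mu^2\kappa^2$ and $n^{-10}\le\eta\sigma_1^\star\le c$. With probability at least $1-n^{-10}$, trimming is never active and*

$$\|P_kP_k^T-G^\star\|_F^2\le(1-\eta\sigma_r^\star/9)^k\,\sigma_r^{\star2}\quad\text{for all }k\ge0.$$

**Theorem II.3 (the product is necessary on $\mathcal B$).** *In the setting of Theorem II.1, let $K\le\kappa_0\le\sqrt{np}/K$. There is a configuration with $\kappa=(1+o(1))\kappa_0$ and $\mu\kappa\le K\sqrt{np}$, and a deterministic start $P_0\in\mathcal B$, from which (2) holds with probability at least $0.99$. This start satisfies $\operatorname{dist}(P_0,P^\star)^2\le K\sigma_r^\star/\sqrt n$.*

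The proofs rest on three lemmas. In the first, $\mu$ may be any upper bound on the coherence.

**Lemma II.1.** *Let $\epsilon\le c$ and $n^{-11}\le h\kappa\le c$. With probability at least $1-n^{-10}$, OS-MDS has a factor $P_0$ with $\|P_0-P^\star\|_F\le C\epsilon\sqrt n$, and from any such factor the untrimmed iterates are all regular. They satisfy*

$$\|H(P_k)\|_F^2\le(1-h/18)^k\|H(P_0)\|_F^2,$$

*and they move by at most $e^{-n}$ in total after step $n^{14}$.*

*Proof.* See Appendix A.

Each of our examples consists of a *bulk* of $n$ points and one *outlier*, which has index $0$. From here on, $P^\star$, $\Sigma$, $\kappa$, $\epsilon$, $\nu$, $E$, $B$ and $N$ refer to the bulk. We take

$$P^\star=U\Sigma^{1/2},\quad\Sigma=\operatorname{diag}(\kappa,\dots,\kappa,1),\quad U^T\mathbf 1=0,\quad U^TU=nI,\quad\|U\|_{2,\infty}\le2\sqrt r.$$

Any such $U$ will do, for instance a whitened uniform sample from a cube. The relevant length scale is

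$$\ell=(d/(1-p))^{1/4},\qquad\text{so that}\qquad\log n=o(\ell),\quad\ell^2\le\sqrt n.$$

We always have $\kappa\le c\ell^2$. Hence $\epsilon\le C\kappa/\ell^2+o(1)$ is small and $\|P^\star\|_{2,\infty}\le\ell/2$.

We measure positions from the centroid of the bulk. An iterate is then a centered bulk $P_k$ together with an outlier position

$$x_k=\ell X_k,\qquad X_k=(T_k,Y_k)\in\mathbb R^{r-1}\times\mathbb R.$$

The true position is $x^\star=\ell X^\star=\ell(T^\star,Y^\star)$. It will satisfy $|X^\star|\le2$ and $|x^\star|_-\ge3\sqrt r$.

The whole configuration has second-moment matrix $n\Sigma+\frac n{n+1}x^\star x^{\star T}$. Writing its trimming radius as $\frac n{n+1}R\ell$, we obtain

$$\kappa_{\rm full}\sim\kappa,\qquad r\mu_{\rm full}\sim|x^\star|_-^2,\qquad R\sim c_{IP}\sqrt\kappa\,|x^\star|_-/\ell.\tag{3}$$

Let $W_0,E_0,D_0^\star\in\mathbb R^n$ list the entries that join the outlier to the bulk, and put $v=\ell^2JE_0$. Let $Q_k$ be either the trajectory of Lemma II.1 for the bulk alone, or the constant sequence $P^\star$. The latter is regular with high probability by Lemma D.2. Let $w=J\mathsf K(E_0\circ D_0^\star)$, where the matrix $\mathsf K$ depends only on the samples within the bulk and $\|\mathsf K\|\le3$. A start is *primed* if

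$$
\begin{gathered}
\|P_0-Q_0-\ell Y_0we_r^T\|_F=o(\ell),\qquad\sqrt\kappa\,|T_0-T^\star|=o(1),\\
10^9\le Y_0\le R/4,\qquad Y_0(1+v^Tw)\ge\tfrac12.
\end{gathered}\tag{4}
$$

**Lemma II.2.** *Let $R=O(1)$, $n^{-11}\le h\kappa\le c$ and $hR^2\le c$. Assume either that $\kappa\to\infty$, or that $\kappa\ge3$ and $T^\star=0$. Outside an event of probability $o(1)$, APGD from a primed start satisfies $|X_k|\ge200$ and $\|P_k\|_{2,\infty}\le\ell$ for all $k$.*

*Proof.* See Appendix B.

**Lemma II.3.** *In each of the following cases, a rotation of the OS-MDS output is primed with probability at least $0.995-o(1)$.*

*(i) $x^\star=\sqrt{2\alpha}\,\ell e_r$ and $\kappa=25/(1-\alpha^2)^2$, for a constant $\alpha<1$ close enough to $1$.*

*(ii) $x^\star=t\ell e_1+y^\star e_r$ and $\kappa=\gamma\ell^2$, for a small constant $\gamma$, a large constant $y^\star$, and a suitable deterministic $t=t(n,p)\in[1,1.9]$.*

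*Proof.* See Appendix C.

### B. Proof of Theorems II.1–II.3

For Theorem II.1, take the two configurations of Lemma II.3. By (3), they have the stated $\mu$ and $\kappa$, and $R=O(1)$. So Lemma II.2 applies when $c_0$ is small. Every computed distance from the outlier is then at least $199\ell$, while every true distance is at most $3\ell$. This gives (2). The estimates hold along every admissible sequence $(p,\eta)$, and hence uniformly.

For Theorem II.2, the assumption $\mu^2\kappa\ge\log^2n$ gives $\nu^2\le\rho^2\le2\mu r\kappa$. Thus $\epsilon\le c$ and Lemma II.1 applies. By (R2), every row has norm at most $\sqrt{\mu r\kappa}+\nu/2<2\sqrt{\mu r\kappa}$, so no row is trimmed.

For Theorem II.3, take $\kappa=\kappa_0$ and $x^\star=5\cdot10^9\ell\kappa^{-1/2}e_r$. For large $K$ the standing assumptions hold, and (3) gives $\mu\kappa=O(\ell^2)$ and $R\sim5\cdot10^9c_{IP}$. Start from the exact bulk and $X_0=10^9e_r$. This start is primed with $Q_k\equiv P^\star$ and $w=0$. Its optimal alignment is the identity, its row errors are at most $10^9\ell$, and its squared Frobenius error is $O(\ell^2)=O(\sqrt n)$. So it lies in $\mathcal B$, and Lemma II.2 gives (2). ∎

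**Remark II.1.** The examples are easy instances of EDMC. Lemma II.1 recovers the bulk from its own samples, and the outlier can then be trilaterated. Nor is the initialization poor in the usual sense: for $c_{IP}=1$, (4) and (R1) place the OS-MDS output inside $\mathcal B$.

**Remark II.2.** Li and Sun discuss whether the factor $\mu$ in their step size can be removed [1, Remark II.2], and suggest that implicit regularization is weakened for APGD. Lemma II.1 shows that $np\ge C(\mu^2\kappa^2+\kappa\log^2n)$ allows the step $\eta=c/\sigma_1^\star$ with no projection at all. Their sample bound remains the better one when $\mu^2\kappa\ll\log n$.

### C. Why One Point Runs Away

This subsection is informal. The update moves a point by a combination of its neighbours' *positions*, weighted by the errors in the squared distances. If the outlier is too far out, all its errors are close to $2\ell^2A$, where $A=(|X|^2-|X^\star|^2)/2>0$. Each neighbour is then pulled towards it. The outlier in turn moves along its neighbours' mean position $m/\ell$, which now points outward. In the last coordinate,

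$$\dot Y\approx-(Y-Y^\star)+Am,\qquad\dot m\approx-m+AY.$$

The nonlinear terms conserve $Y^2-m^2$. When this quantity is large, they win and drive the point to the trimming sphere.

OS-MDS can produce such a start by resonance. The outlier gives the noise matrix a localized eigenvalue close to $|X^\star|^2/2$. When it lies just below the weakest signal eigenvalue, the last coordinate of the outlier is strongly amplified. Resonance requires $|x^\star|^2\asymp\sqrt{np}$, and incoherence permits this once $\mu\kappa\gtrsim\sqrt{np}$.

## III. Conclusion and Discussion

In fixed dimension, $\mu^2\kappa^2$ is the best monomial that a guarantee for APGD can contain. In the range of Theorem II.1 and for fixed $c_{IP}\ge2$, the worst-case sample complexity is $\Theta(\mu^2n)$ over point sets with $\kappa\le K$, and $\Theta(\kappa^2n)$ over those with $\mu\le K$.

These statements have limits. They concern exact recovery, and our examples misplace only one point badly. The constants are large and not optimized. Adaptive steps, such as the Barzilai–Borwein rule used in the experiments of [1], are not covered. Two questions remain open.

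- When $\mu$ and $\kappa$ both grow, the OS-MDS start needs $np\gtrsim\mu^2+\kappa^2$ in the worst case, while contraction on all of $\mathcal B$ needs $np\gtrsim\mu^2\kappa^2$. What is the exact joint dependence for the OS-MDS start?
- What is the correct dependence on $r$?

## Appendix A. Proof of Lemma II.1

We work on the event of Lemma D.1. The word *near* is defined in Appendix E.

**Leave-one-out sequences.** Let $E^{(i)}$ be $E$ with row and column $i$ set to zero. Use it in place of $E$ to define $N^{(i)}$, $\Psi^{(i)}$ and untrimmed iterates $P_k^{(i)}$. These are independent of row $i$ of $E$.

For $Q=P_k^{(i)}$ of full rank with $k\le n^{14}$, let $\hat q_j$ be the rows of $Q(Q^TQ/n)^{-1/2}$. Apply Lemma D.2, with a union bound over $i$ and $k$, to the three families

$$\hat q_j(\nu,\hat q_j^T,\tilde p_j^{\star T}),\qquad D^\star_{ij}\hat q_j,\qquad\mathcal D(Q)_{ij}\hat q_j.$$

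The resulting bounds are invariant under rotations of $Q$. Suppose that, after a rotation, $Q$ is near and $\|Q-P^\star\|_{2,\infty}\le t$ with $t\ge\nu$. Then $\tilde q_j$ and $\hat q_j$ differ by a linear map that is bounded with bounded inverse. Hence $Q$ satisfies (R3) at row $i$ if $t=\nu$, and in general

$$\|((E-E^{(i)})\circ D)Q\|_-\le C\|D\|_\infty\,t/\sqrt d\qquad\text{for }D\in\{D^\star,\mathcal D(Q)\}.\tag{5}$$

Here row $i$ is bounded by Lemma D.2, and every other row $j$ equals $E_{ji}D_{ji}q_i$.

Let $\Pi$ project onto the orthogonal complement of the columns of $P^\star$. Every $Z$ satisfies

$$\|Z-\Pi Z\|_{2,\infty}\le\nu\|Z\|_F/\sqrt n.\tag{6}$$

We prove by induction on $k\le n^{14}$ that (R1) holds and

$$\max_i\operatorname{dist}(P_k,P_k^{(i)})\le\nu/8,\qquad\|\Pi P_k\|_{2,\infty}\le\nu/8.\tag{7}$$

These imply regularity. First, (6) gives $\|P_k-P^\star\|_{2,\infty}\le\nu/4$. Next, once $P_k^{(i)}$ is aligned with $P_k$, it is near, because $\nu\sqrt{\kappa/n}\le\epsilon$. So it satisfies (R3) at row $i$. By Cauchy–Schwarz, replacing it with $P_k$ changes that sum by at most $C\nu^2/\sqrt d$.

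**Base case.** Lemma D.1 gives $\|N\|,\|N^{(i)}\|\le C\epsilon$. By Weyl's inequality and Lemma D.3, (R1) holds for a suitable factor $P_0$, and for each $P_0^{(i)}$ aligned with $P_0$. Put $t=\nu+\max_i\|P_0^{(i)}-P^\star\|_{2,\infty}$. Lemma E.1 and (5) give $\|P_0-P_0^{(i)}\|_+\le C\epsilon t$. Now write

$$NP_0=N(P_0-P_0^{(i)})+(N-N^{(i)})P_0^{(i)}+N^{(i)}P_0^{(i)}.$$

Row $i$ of the last term comes only from the centering $J$, so its $|\cdot|_-$ norm is at most $C\epsilon$. Thus every row of $NP_0$ has $|\cdot|_-$ norm at most $C\epsilon t$. The eigenvalue equation gives $\Pi P_0=\Pi NP_0(P_0^TP_0/n)^{-1}$, so (6) yields $\|\Pi P_0\|_{2,\infty}\le C\epsilon t$. Therefore $t\le\nu+C\epsilon t$. Hence $t\le2\nu$, and (7) follows.

**Propagating (7).** Let $Q=P_k^{(i)}$ be aligned with $P_k$. Lemma E.3(b) with $a=b=\nu$, together with (5), gives

$$\|\Psi(P_k)-\Psi^{(i)}(Q)\|_-\le C\epsilon\nu.$$

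Also $\|\Psi(P_k)\|_-\le C\epsilon\sqrt n$ by Lemma D.1. So Lemma E.2(b) preserves the first bound in (7).

Row $i$ of $\Psi^{(i)}(Q)$ again comes only from centering. With (6), it follows that every row of $\Pi\Psi(P_k)$ has $|\cdot|_-$ norm at most $C\epsilon\nu$. Since

$$\Pi P_{k+1}=\Pi P_k(I-hP_k^TP_k/n)-h\Pi\Psi(P_k),$$

Lemma E.2(a), applied row by row, preserves the second bound.

**Descent and (R1).** The function $\mathcal E=\frac n4\|H\|_F^2$ has gradient $\Phi$ and is $C\kappa$-smooth on $\{\|P\|\le2\sqrt{\kappa n}\}$. Let $Z=P_k-P^\star O$ be the aligned error. Lemma E.1 gives $\langle\Phi,Z\rangle\ge\frac12\|Z\|_+^2$, so $\|Z\|_+\le2\|\Phi\|_F$. It follows that

$$\sqrt{\mathcal E}\le\tfrac32\|Z\|_+\le3\|\Phi\|_F,\qquad\|\Psi\|_F\le\tfrac14\|\Phi\|_F,$$

the latter by Lemma E.3(a). Hence

$$\mathcal E_{k+1}\le\mathcal E_k-\tfrac h2\|\Phi\|_F^2\le(1-h/18)\mathcal E_k,\qquad\|P_{k+1}-P_k\|_F\le15\big(\sqrt{\mathcal E_k}-\sqrt{\mathcal E_{k+1}}\big).$$

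The total path length is at most $15\sqrt{\mathcal E_0}\le C\epsilon\sqrt n$, which gives (R1).

Finally, $h\ge n^{-12}$. So for as long as the iterates stay regular, they move by less than $e^{-n}$ after step $n^{14}$. Such a motion preserves regularity, and the induction extends to all $k$. ∎

## Appendix B. Proof of Lemma II.2

### A. Reduction to Two Vectors

Condition on the samples within the bulk, so that the $Q_k$ are fixed and regular and Lemma D.1 holds. Lemma D.2, applied to $E_0$, shows that with probability $1-o(1)$, for all $k\le n^{14}$,

$$
\begin{gathered}
\textstyle\sum_jW_{0j}\le2,\qquad|v|=1+o(1),\qquad|w|=O(1),\qquad|Q_k^Tv|_-=O(\nu),\\
|v^Tz|+|w^Tz|=O(\ell^{-2}\log n).
\end{gathered}\tag{8}
$$

Here $z$ is any standard basis vector, or any unit vector in the column space of $[Q_k,P^\star]$. One more application of Lemma D.2 is made below. Since $Q_k$ moves by at most $e^{-n}$ after step $n^{14}$, all consequences drawn from these bounds hold for every $k$.

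Put $S_k=Q_k^TQ_k/n$ and $A_k=(|X_k|^2-|X^\star|^2)/2$. Define

$$
\begin{gathered}
V_0=Y_0we_r^T,\qquad V_{k+1}=V_k(I-hS_k)+hA_kvX_k^T,\\
M_k=V_k^Tv,\qquad Z_k=P_k-Q_k-\ell V_k.
\end{gathered}
$$

Choose $\xi\to0$ so slowly that $\|Z_0\|_F\le\xi\ell$ and $\log n=o(\xi\ell)$. APGD commutes with rotations, so we may rotate each iterate as we please.

**Claim B.1.** *Suppose that $|X_j-X^\star|_+=O(1)$ for $j\le k$ and that $\|Z_k\|_F\le\xi\ell$. Then the next iterate can be rotated so that $\|Z_{k+1}\|_F\le\xi\ell$, $\|P_{k+1}\|_{2,\infty}\le\ell$, and $X_{k+1}=\vartheta X^+$, where*

$$
\begin{aligned}
X^+&=X_k-h[\Sigma(X_k-X^\star)-A_kM_k+f],&|f|_-&\le C\epsilon(1+|X_k-X^\star|_+)+o(1),\\
M_{k+1}&=M_k-h[\Sigma M_k-A_kX_k+f'],&|f'|_-&\le C\epsilon|M_k|_++o(1).
\end{aligned}\tag{9}
$$

*If $|X^+|\le R$, then $\vartheta=1$. Otherwise $\vartheta\in(0,1)$ and $|X_{k+1}|=R+(|X^+|-R)/(n+1)$.*

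*Proof.* By (R1), $\Sigma^{-1/2}S_k\Sigma^{-1/2}=I+O_r(\epsilon)$. This gives the second line of (9).

Write $V_k=wa_k^T+va_k'^T$. In the recursion for $\Sigma^{1/2}a_k$, each new coordinate is a convex combination of the old one and a number of size at most $C\epsilon|a_k|_++O(1)$. The same holds for $a_k'$. Hence $|a_k|_++|a_k'|_+=O(1)$.

We drop the index $k$ and put $\Delta=P-P^\star$. By (8), $\|V\|_+=O(1)$ and $\|\ell V\|_{2,\infty}=o(1)$. Therefore

$$|\Delta_j|\le\nu+|z_j|,\qquad\|\Delta\|_F\le(C\epsilon+o(1))\sqrt n,\qquad\|P\|_{2,\infty}\le\ell,$$

where $\Delta_j$ and $z_j$ are the rows of $\Delta$ and $Z$.

The centroid of all points is $\bar x=x/(n+1)$. Up to a common translation, the untrimmed step moves point $i$ by

$$\tfrac h2\textstyle\sum_{j=0}^nW_{ij}\mathcal D_{ij}(p_j-\bar x),\qquad p_0=x.\tag{10}$$

The errors at the outlier are $\frac12\mathcal D_{0j}=\ell^2A+\varrho_j$, where

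$$\varrho_j=-\langle x-x^\star,p_j^\star\rangle-\langle x,\Delta_j\rangle+\tfrac12(|p_j|^2-|p_j^\star|^2)=O(\ell(\nu+|z_j|)).$$

Within the bulk, $|\mathcal D_{ij}|\le C\ell(|\Delta_i|+|\Delta_j|)$, and Lemma D.1 gives $\|E\circ\mathcal D\|=o(1)$. Thus

$$|(W\circ\mathcal D)\mathbf 1|\le(C\epsilon+o(1))\,\ell\sqrt n.\tag{11}$$

*The bulk.* By (11), the terms of (10) that contain $\bar x$ contribute $O(h)$ in Frobenius norm. Since $|W_0|=O(\ell^{-2})$ and $\|W_0\|_\infty=O(\ell^{-4})$, we also have $|W_0\circ\varrho|\,|x|=O(\nu)$. After centering, the new bulk is therefore

$$P-h[\Phi(P)+\Psi(P)-\ell AvX^T+O(\nu)].$$

The reference $Q^\circ=Q+\ell V$ moves to

$$Q^\circ-h[\Phi(Q)+\ell VS+\Psi(Q)-\ell AvX^T].$$

Expanding $\Phi$ gives

$$\Phi(Q^\circ)-\Phi(Q)-\ell VS=\ell QV^TQ/n+\ell H(Q)V+(\text{terms of degree 2 and 3 in }V).$$

In the norm $\|\cdot\|_-$, the first two terms are $O(\log n)$ by (8) and $\sqrt\kappa\le\ell$. The others are $O(\ell^2/\sqrt n)=O(1)$, because $\|V\|_+=O(1)$.

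Now apply Lemma E.3(b) with $b=O(\ell)$, once with $a=\nu$ and once with $a=2\xi\ell$:

$$\|\Psi(Q^\circ)-\Psi(Q)\|_-=O(\nu),\qquad\|\Psi(P)-\Psi(Q^\circ)\|_-=O(\xi)\|Z\|_+.$$

Both $P$ and $Q^\circ$ are near, since $\sqrt{\kappa/n}\,\|Z\|_F\le\xi$. Also $\|\Psi(P)\|_-=o(\sqrt n)$. So Lemma E.2(b) applies to them with $\beta=O(\log n)=o(\xi\ell)$. It gives a rotation $O$ with $\|O-I\|=o(h)$ after which $\|Z_{k+1}\|_F\le\xi\ell$. In particular, the new bulk rows have norm at most $\ell$ and are not trimmed.

*The outlier.* All errors in this paragraph are measured in $|\cdot|_-$. In (10) with $i=0$, the term containing $\bar x$ is $O(h\ell^3/n)$. The rest is $h$ times

$$AP^Tv+\tfrac1n\textstyle\sum_j\varrho_jp_j+\sum_jE_{0j}\varrho_jp_j.$$

The first term is $\ell AM+o(\ell)$ by (8). The second is $-\Sigma(x-x^\star)$, up to an error of at most

$$Cn^{-1/2}\|\Delta\|_F\,(|x-x^\star|_++|x|+\ell).$$

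In the third, first replace $P$ by $Q$. Then $\varrho_j\tilde q_j$ is a linear combination of $O(1)$ families that are bounded by $O(\nu^2)$ and do not depend on $E_0$. The coefficients are $O(\ell)$ and do not depend on $j$. Lemma D.2, applied to these families, bounds the sum by $O(\nu^3/\ell)=o(\ell)$. Restoring $P$ changes each $\varrho_j\tilde p_j$ by $o(\ell^2)|p_j-q_j|$. By Cauchy–Schwarz, this changes the sum by $o(\ell^2)|E_0|\,\|P-Q\|_F=o(\ell)$.

We must also subtract the mean displacement of the bulk, which is at most $h(C\epsilon+o(1))\ell$ by (10) and (11). The rotation adds $o(h\ell)$. Dividing by $\ell$ gives the first line of (9).

Finally, the outlier sits at $\frac n{n+1}\ell X^+$ relative to the centroid of all points. Trimming it to radius $\frac n{n+1}R\ell$ gives the stated rule for $\vartheta$. ∎

### B. The Trap

Write $M_k=(L_k,m_k)\in\mathbb R^{r-1}\times\mathbb R$. Then $L_0=0$ and $Y_0+m_0\ge\frac12$. By passing to subsequences, we may assume one of two cases:

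- **(a)** $\kappa\to\infty$;
- **(b)** $\kappa\ge3$ is bounded and $T^\star=0$, so that $\epsilon=o(1)$.

We prove by induction that $Y\ge200$, $|X|\le R+h$, and

$$
\begin{aligned}
&\text{(a)}\quad\sqrt\kappa\,|T-T^\star|\le Y,\quad\sqrt\kappa\,|L|\le1+|m|;\\
&\text{(b)}\quad|T|\le Y,\quad\text{and }|L|\le m\text{ whenever }m\ge1.
\end{aligned}\tag{12}
$$

These hold at $k=0$, and they imply the hypothesis of Claim B.1 on $X$. In both cases they give $|T|\le Y$ and $Y^2/4\le A\le Y^2$. From (9),

$$|Y^+-Y-hAm|\le2hY,\qquad|m_{k+1}-m-h(AY-m)|\le\tfrac h2(1+|m|).\tag{13}$$

The bound $|X|\le R+h$ persists by the trimming rule, because $|X^+-X|=O(h\sqrt\kappa)$.

**The bounds (12) in case (a).** By (9),

$$\sqrt\kappa\,|T^+-T^\star|\le(1-h\kappa)Y+h\kappa(C\epsilon Y+o(1)),\qquad|X^+-X|\le2h\sqrt\kappa\,Y.$$

Hence $1-\vartheta\le3h\sqrt\kappa\,Y/R$, and trimming adds at most $\sqrt\kappa(1-\vartheta)|T^\star|\le6h\kappa Y/R$ to the first bound. So

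$$\sqrt\kappa\,|T_{k+1}-T^\star|\le(1-h\kappa/2)Y\le Y_{k+1},$$

because $Y$ changes by only $O(h\sqrt\kappa)$. In the same way,

$$\sqrt\kappa\,|L_{k+1}|\le(1-h\kappa/2)(1+|m|)\le1+|m_{k+1}|.$$

**The bounds (12) in case (b).** We show below that $m$ increases by at least $h$ per step until it reaches $1$, and never falls below $1$ afterwards. The first stage therefore lasts $O(1/h)$ steps. In each of them, $|T|+|L|$ is multiplied by at most $1+O(h)$ and increased by $o(h)$. So it remains $o(1)$ up to and including the first step with $m\ge1$. From then on, (9) and $\kappa\ge3$ give

$$
\begin{aligned}
|T^+|&\le(1-h\kappa)Y+hAm+o(h)\le Y^+,\\
|L_{k+1}|&\le(1-h\kappa)m+hAY+o(h)\le m_{k+1}.
\end{aligned}
$$

Trimming preserves the first inequality.

In both cases $|T_{k+1}|\le Y_{k+1}$. Hence $Y_{k+1}\ge R/2$ whenever trimming is active.

**The last coordinate while $m<1$.** Let $u=Y+m$. We show that the inequalities

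$$u\ge\tfrac12,\qquad u^2Y\ge Y_0/4,\qquad m\ge-Y_0$$

persist. They hold initially by (4). They imply $|m|\le Y$. Since $u<Y+1$ and $Y_0\ge10^9$, they also imply $Y\ge600$. By (13), $m_{k+1}\ge m+h$, and

$$Y^++m_{k+1}\ge u+h(Au-4Y)\ge u(1+\tfrac34hA),\qquad Y^+\ge Y(1-\tfrac54hA).$$

As $hA\le1/10$, we have $(1+\frac34hA)^2(1-\frac54hA)\ge1$. So without trimming, neither $u$ nor $u^2Y$ decreases. With trimming, $Y_{k+1}\ge R/2\ge2Y_0$, and hence $u_{k+1}\ge Y_0$. In either case the inequalities persist and $Y_{k+1}\ge200$.

**The last coordinate once $m\ge1$.** Now (13) gives

$$Y^+\ge Y+h(A-2Y)\ge Y,\qquad m_{k+1}\ge(1-2h)m+hAY\ge1.$$

Trimming leaves $Y_{k+1}\ge R/2$. Thus $Y\ge200$ and $m\ge1$ hold forever, which completes the induction. ∎

## Appendix C. Proof of Lemma II.3

Put $\omega=\sqrt{n/(n+1)}$. We split the centered subspace of $\mathbb R^{n+1}$ into the span of the unit vector $\omega(1,-\mathbf 1/n)$ and the centered vectors supported on the bulk. In these coordinates, a configuration has first row $\omega x^T$ and remaining rows $P$. Write $x^\star=(t^\star,y^\star)\in\mathbb R^{r-1}\times\mathbb R$.

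The noise matrix and the OS-MDS matrix of all $n+1$ points are

$$\mathbf N=\begin{pmatrix}b_{00}&b_N^T\\b_N&N\end{pmatrix},\qquad\mathbf B=\begin{pmatrix}b_{00}+\omega^2|x^\star|^2/n&b^T\\b&B\end{pmatrix},\qquad b=b_N+\omega P^\star x^\star/n.$$

With $b_0=-\frac12J(E_0\circ D_0^\star)$, direct computation gives

$$b_N=\omega b_0+\tfrac\omega{2n}J(E\circ D^\star)\mathbf 1=b_0+O_r(n^{-1/2}),\qquad b_{00}=O_P(1/n).$$

Given the bulk samples, $b_0$ and $v$ have mean zero and covariance at most $(C/n)I$. With high probability, $|b_0|$ and $|b|$ are at most $C$.

The matrix $B$ has $r-1$ eigenvalues $\kappa+O_r(\epsilon)$ and one eigenvalue $\lambda_0=1+O_r(\epsilon)$. The others are $O_r(\epsilon)$. The unit eigenvector for $\lambda_0$ can be taken as $\phi=Ue_r/\sqrt n+O_r(\epsilon)$.

### A. The First $r-1$ Columns

Suppose that $P,Q$ are aligned, $\|PP^T-QQ^T\|\le Cn$ and $P^TP\succeq(\kappa-C)nI$. Since $\kappa$ is large, $(P^TQ)^2=P^TQQ^TP\succeq(\kappa n/2)^2I$. If they are also factors of $B_1,B_2$ as in Lemma E.1, with $\|B_1-PP^T/n\|\le C$, that lemma yields

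$$\|P-Q\|_F\le4\kappa^{-1}\|(B_1-B_2)Q\|_F.\tag{14}$$

In both uses below, these hypotheses follow from Weyl's inequality.

Let $P^{\star s}$ consist of the first $r-1$ columns of $P^\star$. Let $Q^s$ be the factor of $n\mathcal T_{r-1}[B]$ aligned with it. By (14), $\|Q^s-P^{\star s}\|_F\le C\epsilon\sqrt{n/\kappa}$. Hence $Q_0=[Q^s,\sqrt{n\lambda_0}\,\phi]$ is an admissible start in Lemma II.1.

Let $\mathbf Q$ have first row $\omega t^{\star T}$ and remaining rows $Q^s$. It is the leading rank-$(r-1)$ factor of

$$\mathbf B'=\mathbf Q\mathbf Q^T/n+\operatorname{diag}(0,\,B-Q^sQ^{sT}/n).$$

The difference $\mathbf B-\mathbf B'$ has zero bulk block and corner entry $O_P(n^{-1/2})$. Its off-diagonal block is

$$b_N+\omega\big[(P^{\star s}-Q^s)t^\star+y^\star Ue_r\big]/n.$$

We have $|Q^{sT}b_N|=O_P(\sqrt\kappa)$ and $(P^{\star s})^TUe_r=0$. So in both cases (i) and (ii),

$$\|(\mathbf B-\mathbf B')\mathbf Q\|_F=O_P(|t^\star|+\sqrt\kappa+\epsilon y^\star)=O_P(\sqrt\kappa).$$

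By (14), the first $r-1$ columns of the OS-MDS output are within $O_P(\kappa^{-1/2})$ of $\mathbf Q$ after a rotation. This is what (4) requires of them.

### B. The Last Column

For $s\in[\frac12,2]$, let $\mathsf R(s)$ equal $(s-B)^{-1}$ on $\phi^\perp$ and zero on $\phi$. Then $\|\mathsf R(s)\|\le3$ and $\|\mathsf R(s)B\|\le C$. Put

$$w=\mathsf R(\lambda_0)b_0,\qquad\chi=\sqrt n\,b^T\phi,\qquad\Gamma(s)=s-\mathbf B_{00}-b^T\mathsf R(s)b,\qquad\Gamma_0=\Gamma(\lambda_0).$$

The vector $w$ has the form required in (4). We have $P^\star x^\star=(B-N)P^\star\Sigma^{-1}x^\star$ and $|P^\star\Sigma^{-1}x^\star|=\sqrt n\,|x^\star|_-$. Therefore

$$|\mathsf R(s)(b-b_0)|=O(|x^\star|_-/\sqrt n),\qquad\chi=y^\star+\sqrt n\,b_0^T\phi+O_r(1+\epsilon|x^\star|_-).\tag{15}$$

Suppose that $\chi,\Gamma_0>0$ and $\chi/\Gamma_0=O(\ell)$, as we verify below. Since $1\le\Gamma'\le C$, the equation $(\lambda-\lambda_0)\Gamma(\lambda)=\chi^2/n$ has a root with

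$$0<\lambda-\lambda_0\le\chi^2/(n\Gamma_0)=O(\Gamma_0\ell^2/n),\qquad\Gamma(\lambda)\sim\Gamma_0.$$

Substitution shows that $\lambda$ is an eigenvalue of $\mathbf B$, with eigenvector

$$\big(z,\ \sqrt n\,\phi+z\,\mathsf R(\lambda)b\big),\qquad z=\chi/\Gamma(\lambda).$$

By interlacing, $\lambda$ is the $r$-th largest eigenvalue. The eigenvector has squared norm $n+O(\ell^2)$. Rescaling it to squared norm $n\lambda$ multiplies it by $\sqrt{\lambda_0}+O(\ell^2/n)$. Together with (15), this gives the first condition in (4), with

$$Y_0\sim\sqrt{\lambda_0}\,\chi/(\ell\Gamma_0).\tag{16}$$

It remains to evaluate $\Gamma_0$ and $v^Tw$. Since $\mathsf R(\lambda_0)+\phi\phi^T=(\lambda_0-B+\phi\phi^T)^{-1}$, the matrix $\mathsf R(\lambda_0)-(\lambda_0-N)^{-1}$ has bounded norm and rank at most $r+2$. It depends only on the bulk samples, so its bilinear forms in $b_0$ and $v$ are $O_P(1/n)$. With (15), this gives

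$$\Gamma_0=\Gamma_N(\lambda_0)+O_P(|x^\star|_-/\sqrt n),\qquad\Gamma_N(s):=s-b_{00}-b_N^T(s-N)^{-1}b_N.\tag{17}$$

Next, $(\lambda_0-N)^{-1}=\lambda_0^{-1}I+\lambda_0^{-2}N+O_r(\epsilon^2)$. Both $b_0^TNb_0$ and $v^TNb_0$ are quadratic forms in the independent centered entries of $E_0$. Their off-diagonal parts have second moment at most $C\|N\|_F^2/n^2\le C/n$. Their diagonal parts are $O_P(n^{-1/2})$, because $E\circ D^\star$ has zero diagonal and so $|N_{jj}|\le C/\sqrt n$.

Put $\alpha_j=D^\star_{0j}/(2\ell^2)$, and let $\operatorname{av}$ denote the average over $j$. Since $\mathbb EE_{0j}^2=1/(n\ell^4)$, Chebyshev's inequality gives $|b_0|^2=\operatorname{av}(\alpha_j^2)+o(1)$ and $v^Tb_0=-\operatorname{av}(\alpha_j)+o(1)$ with high probability. Altogether,

$$
\begin{aligned}
\Gamma_0&=\lambda_0-\operatorname{av}(\alpha_j^2)/\lambda_0+O_r(\epsilon^2)+o(1),\\
v^Tw&=-\operatorname{av}(\alpha_j)/\lambda_0+O_r(\epsilon^2)+o(1).
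\end{aligned}\tag{18}
$$

### C. The Two Configurations

**Case (i).** Here $\epsilon=o(1)$, $\alpha_j=\alpha+o(1)$ and $\chi\sim\sqrt{2\alpha}\,\ell$. By (3), (16) and (18),

$$Y_0\to\frac{\sqrt{2\alpha}}{1-\alpha^2},\qquad Y_0(1+v^Tw)\to\frac{\sqrt{2\alpha}}{1+\alpha},\qquad R\to\frac{5c_{IP}\sqrt{2\alpha}}{1-\alpha^2}.$$

All of (4) holds when $\alpha$ is close enough to $1$.

**Case (ii).** Here $\epsilon=O_r(\gamma)$, $|x^\star|_-\le2/\sqrt\gamma+y^\star$, and

$$\alpha_j=t^2/2-t\sqrt\gamma\,U_{j1}+O_r(\gamma).\tag{19}$$

We tune $t$ to resonance. The largest eigenvalue of $\mathbf N$ satisfies, with high probability,

$$\lambda_N=|b_0|+O_r(\gamma)=t^2/2+O_r(\gamma).$$

As a function of the $\delta_{ij}$, $\lambda_N$ is convex and $O(\ell^{-2})$-Lipschitz. The eigenvalue $\lambda_0$ is a difference of two such functions, namely the sums of the top $r$ and the top $r-1$ eigenvalues of $B$. By Lemma D.4, both $\lambda_N$ and $\lambda_0$ have variance $O(\ell^{-4})$.

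Now $\mathbb E\lambda_0=1+O_r(\gamma)$ does not depend on $t$, while $\mathbb E\lambda_N=t^2/2+O_r(\gamma)$ is continuous in $t$. So there is a deterministic $t\in[1,1.9]$ with

$$\mathbb E\lambda_0-\mathbb E\lambda_N=\theta/\ell,\qquad\theta=20/\sqrt\gamma.$$

For this $t$, $\lambda_0-\lambda_N\sim\theta/\ell$ with high probability. The function $\Gamma_N$ vanishes at $\lambda_N$. Its derivative $1+|(s-N)^{-1}b_N|^2$ lies in $[1,3]$ on $[\lambda_N,\lambda_0]$. Since $n^{-1/2}\le\ell^{-2}$, (17) gives

$$\theta/2\le\ell\,\Gamma_0\le4\theta.$$

If $y^\star$ is large, (15) and Chebyshev's inequality give $y^\star/2\le\chi\le3y^\star/2$ with probability at least $0.995-o(1)$. Then (16) and (3) give

$$\frac{y^\star}{10\,\theta}\le Y_0\le\frac{4y^\star}\theta=\frac{\sqrt\gamma\,y^\star}5\le\frac R4.$$

Finally, $\Gamma_0=o(1)$ and (18) force $\operatorname{av}(\alpha_j^2)=\lambda_0^2+O_r(\gamma^2)$. By (19), $\operatorname{av}(\alpha_j^2)-\operatorname{av}(\alpha_j)^2\ge\gamma/2$ for small $\gamma$. Using (18) again, we obtain $1+v^Tw\ge\gamma/8$. Taking $y^\star$ large, after fixing $\gamma$, gives all of (4).

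In both cases $|X_0|<R$ and $\|P_0\|_{2,\infty}\le\ell$, so the initial trimming changes nothing. ∎

## Appendix D. Supporting Lemmas

**Lemma D.1.** *If $d\ge\log n$, then $\|E\|\le C/\sqrt d$ with probability at least $1-n^{-20}$. On this event, all $F,F'\in\mathbb R^{n\times r}$ satisfy*

$$\|E\circ g(FF'^T+F'F^T)\|\le Cd^{-1/2}\|F\|_{2,\infty}\|F'\|_{2,\infty}.$$

*The same holds for $E^{(i)}$.*

The first statement follows from [13, Cor. 3.12 and Remark 3.13]. The second follows from $\|E^{(i)}\|\le\|E\|$ and Schur's bound $\|E\circ FF'^T\|\le\|E\|\,\|F\|_{2,\infty}\|F'\|_{2,\infty}$.

**Lemma D.2 (Bernstein's inequality, [14, Ch. 2]).** *Let $f_1,\dots,f_n$ be vectors of dimension $O_r(1)$ that are independent of $(E_{ij})_j$. With probability at least $1-n^{-40}$,*

$$\Big|\sum_jE_{ij}f_j\Big|\le C\sqrt{\frac{\log n}d}\Big(\frac1n\sum_j|f_j|^2\Big)^{1/2}+C\frac{\log n}d\max_j|f_j|.$$

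**Lemma D.3 ([15, Lemma 5.4]).** *Every $P\in\mathbb R^{n\times r}$ satisfies* $\operatorname{dist}(P,P^\star)^2\le\|PP^T-G^\star\|_F^2/\big(2(\sqrt2-1)\sigma_r^\star\big)$.

**Lemma D.4 (convex Poincaré inequality, [14, Thm. 3.17]).** *A convex $\Lambda$-Lipschitz function of independent $[0,1]$-valued random variables has variance at most $\Lambda^2$.*

## Appendix E. Proof of Auxiliary Lemmas

Call a centered $P$ *near* if $\|P-P^\star\|_F\le\sqrt n/100$ and $\|H(P)\|_F\le1/100$. For near $P$ and $Q$, the matrix $\Sigma^{-1/2}P^TQ\Sigma^{-1/2}/n$ is within $0.03$ of $I$. Call $P$ and $Q$ *aligned* if $P^TQ\succeq0$. This holds after an optimal rotation.

**Lemma E.1.** *Let $P,Q$ be aligned and $Z=P-Q$. Both $\langle(PP^T-QQ^T)Q,Z\rangle$ and $\langle(PP^T-QQ^T)P,Z\rangle$ are at least $\operatorname{tr}(ZP^TQZ^T)$. If moreover $(B_1-PP^T/n)P=0$ and $(B_2-QQ^T/n)Q=0$, then*

$$\tfrac1n\operatorname{tr}(ZP^TQZ^T)\le\|B_1-PP^T/n\|\,\|Z\|_F^2+\langle(B_1-B_2)Q,Z\rangle.$$

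*Proof.* We have $PP^T-QQ^T=ZP^T+QZ^T$. So the first inner product equals $\operatorname{tr}(ZP^TQZ^T)+\operatorname{tr}((Z^TQ)^2)$, and $Z^TQ$ is symmetric. Exchanging $P$ and $Q$ gives the bound on the second. The last claim follows from the identity

$$\tfrac1n(PP^T-QQ^T)Q=(B_1-B_2)Q+(B_1-PP^T/n)Z.\qquad∎$$

**Lemma E.2.** *Let $h\kappa\le c$.*

*(a) Let $\mathcal A$ be self-adjoint, with $\frac12\|Z\|_+^2\le\langle Z,\mathcal AZ\rangle\le3\kappa\|Z\|_F^2$ for all $Z$. If $\|f\|_-\le\frac1{10}\|Z\|_++\beta$, then*

$$\|Z-h\mathcal AZ+hf\|_F^2\le(1-h/2)\|Z\|_F^2+5h\beta^2.\tag{20}$$

*(b) Let $P,Q$ be near, and let $Z=P-Q$ satisfy $\|Z\|_F\le c\sqrt{n/\kappa}$. Let $P'=P-h\Phi(P)+hf$ and $Q'=Q-h\Phi(Q)+hf'$, where $\|f\|_-\le\sqrt n$ and $\|f-f'\|_-\le\frac1{20}\|Z\|_++\beta$. Then there is a rotation $O$ with $\|O-I\|\le3h\sqrt{\kappa/n}\,\|Z\|_F$ such that $\|P'O-Q'\|_F^2$ is at most the right side of (20).*

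*In particular, a bound $\|Z\|_F\le t$ is preserved whenever $\beta\le t/4$.*

*Proof.* For (a), expand the square and use

$$\|\mathcal AZ\|_F^2\le3\kappa\langle Z,\mathcal AZ\rangle,\qquad\|f\|_F^2\le\kappa\|f\|_-^2,\qquad\langle Z,f\rangle\le\|Z\|_+\|f\|_-.$$

The result is at most $\|Z\|_F^2-\frac h2\|Z\|_+^2+5h\beta^2$.

For (b), let $\bar P=(P+Q)/2$ and $\bar H=(H(P)+H(Q))/2$. Then

$$\Phi(P)-\Phi(Q)=(Z\bar P^T+\bar PZ^T)\bar P/n+\bar HZ.$$

Choose $O=e^{-h\Theta}$, where $\Theta=(\bar P^TZ-Z^T\bar P)/n$ is skew-symmetric and $\|\Theta\|_F\le3\sqrt{\kappa/n}\,\|Z\|_F$. With $\mathcal AZ=(Z\bar P^T\bar P+\bar P\bar P^TZ)/n$, we obtain

$$P'O-Q'=Z-h\mathcal AZ+h(f-f'-\bar HZ)+\bar P(O-I+h\Theta)+(P'-\bar P)(O-I).$$

The operator $\mathcal A$ satisfies the hypothesis of (a), and $\|\bar H\|\le1/100$. We also have $\|\bar P\|\le2\sqrt{\kappa n}$ and $\|P'-\bar P\|_F\le Cc\sqrt{n/\kappa}$. For small $c$, the last two terms therefore have total Frobenius norm at most $h\|Z\|_F/100$. Now apply (a). ∎

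**Lemma E.3.** *Let $Q$ be regular and $\epsilon\le c$, and assume the event of Lemma D.1.*

*(a) If $P^\star O$ is aligned with $Q$, then $\|\Psi(Q)\|_F\le C\epsilon\|Q-P^\star O\|_+$.*

*(b) Let $\nu\le a\le b$. If centered $P,P'$ are both within $a$ of $Q$ in $\|\cdot\|_{2,\infty}$ and within $b$ of $Q$ in $\|\cdot\|_F$, then*

$$\|\Psi(P)-\Psi(P')\|_-\le Cad^{-1/2}\big(b\|P-P'\|_++\rho\|P-P'\|_F\big).$$

*Proof.* Let $F,F',Z$ have rows $f_j,f_j',z_j$, and put $\zeta_j=\Sigma^{1/2}z_j$. Row $i$ of $\frac12(E\circ g(ZF^T+FZ^T))F'\Sigma^{-1/2}$ is

$$\Big[\sum_jE_{ij}\tilde f_j'(\tilde f_i-\tilde f_j)^T\Big]\zeta_i-\sum_jE_{ij}\tilde f_j'(\tilde f_i-\tilde f_j)^T\zeta_j.\tag{21}$$

The second terms form a matrix of Frobenius norm at most $Cd^{-1/2}\max_j|\tilde f_j|\,\max_j|\tilde f_j'|\,\|Z\|_+$.

For (a), take $Z=Q-P^\star O$, $F=(Q+P^\star O)/2$ and $F'=Q$. By (R1), $\|\Sigma^{1/2}O\Sigma^{-1/2}\|\le2$. So (R2) and (R3) bound the bracket in (21) by $C\nu^2/\sqrt d$. Hence

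$$\|\Psi(Q)\|_F\le\sqrt\kappa\,\|\Psi(Q)\|_-\le C\sqrt\kappa\,\nu^2d^{-1/2}\|Z\|_+\le C\epsilon\|Z\|_+.$$

For (b), take $Z=P-P'$ and $F=F'=(P+P')/2$. Then

$$\Psi(P)-\Psi(P')=-\tfrac12J\Big[(E\circ g(ZF^T+FZ^T))F+\tfrac12\big(E\circ(\mathcal D(P)+\mathcal D(P'))\big)Z\Big].$$

By (R3) and Cauchy–Schwarz, the bracket in (21) is at most $Cab/\sqrt d$. By Lemma D.1, the last term has $\|\cdot\|_-$ norm at most $Cd^{-1/2}a(\rho+a)\|Z\|_F$. Adding these bounds proves (b). ∎

## References

[1] Y. Li and X. Sun, "Euclidean distance matrix completion via asymmetric projected gradient descent," arXiv:2504.19530, 2025.

[2] A. Tasissa and R. Lai, "Exact reconstruction of Euclidean distance geometry problem using low-rank matrix completion," *IEEE Trans. Inf. Theory*, 2019.

[3] C. Smith, H. Cai and A. Tasissa, "Riemannian optimization for non-convex Euclidean distance geometry with global recovery guarantees," arXiv:2410.06376, 2024.

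[4] C. Smith, H. Cai and A. Tasissa, "Provable non-convex Euclidean distance matrix completion: Geometry, reconstruction, and robustness," arXiv:2508.00091, 2025.

[5] I. Ghosh, A. Tasissa and C. Kümmerle, "Sample-efficient geometry reconstruction from Euclidean distances using non-convex optimization," arXiv:2410.16982, 2024.

[6] J.-F. Cai, X. Lu and J. You, "Near-optimal nonconvex matrix completion," arXiv:2609.17048, 2026.

[7] C. Criscitiello, A. D. McRae, Q. Rebjock and N. Boumal, "Sensor network localization has a benign landscape after low-dimensional relaxation," arXiv:2507.15662, 2025.

[8] L. Yan and H. Zhao, "One extra dimension suffices for the complete-graph squared-stress," arXiv:2610.06531, 2026.

[9] C. Ma, K. Wang, Y. Chi and Y. Chen, "Implicit regularization in nonconvex statistical estimation," *Found. Comput. Math.*, 2020.

[10] E. Abbe, J. Fan, K. Wang and Y. Zhong, "Entrywise eigenvector analysis of random matrices with low expected rank," *Ann. Statist.*, 2020.

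[11] M. Krivelevich and B. Sudakov, "The largest eigenvalue of sparse random graphs," *Combin. Probab. Comput.*, 2003.

[12] D. DeTurck, "Deforming metrics in the direction of their Ricci tensors," *J. Differential Geom.*, 1983.

[13] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, 2016.

[14] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[15] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht, "Low-rank solutions of linear matrix equations via Procrustes flow," *Proc. ICML*, 2016.
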